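\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newcommand{\RR}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\bC}{\mathbf C}
\newcommand{\MM}{\mathcal M}
\newcommand{\GG}{\mathcal G}
\newcommand{\EE}{\mathcal E}
\newcommand{\NN}{\mathcal N}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\rec}{\operatorname{rec}}
\newcommand{\barc}{\operatorname{bar}}
\newcommand{\cran}{\overline{\operatorname{ran}}\,}
\newcommand{\cconv}{\overline{\operatorname{conv}}\,}

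\begin{document}

\title{\textsc{On the typical directions of escape for compositions of projectors}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Bauschke, Douglas and Moursi proved that, when a composition of two projectors in a Euclidean space has no fixed point, the directions of its iterates cluster in a cone $K$ determined by the recession cones of the two sets. We show that, outside a $\sigma$-porous family of pairs, \emph{every} unit vector of $K$ is a cluster point. Their sufficient condition for cosmic convergence is thus typically necessary, and their planar result fails in all higher dimensions. The theorem extends to finitely many separated sets in a separable Hilbert space. General nonexpansive mappings behave in the opposite way: for them, cosmic convergence is typical.
\end{abstract}

\section{Introduction}

In this note, $X\neq\{0\}$ is a separable real Hilbert space with unit sphere $\Sph$, and $T\colon X\to X$ is nonexpansive. We write
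\begin{equation}
\boxed{D(T):=\cran(T-\Id)\qquad\text{and}\qquad Q_n(x):=\frac{T^nx}{\|T^nx\|}\quad(T^nx\neq0).}
\end{equation}
The growth of the iterates is governed by three classical results.

\begin{fact}\label{f:classical}
Let $x\in X$.
\begin{enumerate}
\item \textup{(Pazy \cite{Pazy})} $D(T)$ is convex, and $T^nx/n\to P_{D(T)}(0)$.
\item \textup{(Browder--Petryshyn \cite{BP})} $\Fix T=\varnothing$ if and only if $(T^nx)$ is unbounded.
\item \textup{(Baillon--Bruck--Reich \cite{BBR})} If $T$ is averaged, for instance a composition of projectors onto closed convex sets, and $\Fix T=\varnothing$, then $\|T^nx\|\to\infty$.
\end{enumerate}
\end{fact}

Suppose that $\|T^nx\|\to\infty$. Any two orbits stay at a bounded distance from each other, so $Q_n(x)-Q_n(0)\to0$. Hence the set $\Omega(T)$ of norm cluster points of $(Q_n(x))$ does not depend on $x$. Norm convergence of $(Q_n(x))$ is called \emph{cosmic convergence}. It follows from Pazy's theorem if $0\notin D(T)$. The case $0\in D(T)$ was taken up by Bauschke, Douglas and Moursi, whose main result says the following about directions.\footnote{For a nonempty set $C$, put $\sigma_C(u):=\sup\scal{C}{u}$, $\barc C:=\{u\mid\sigma_C(u)<\infty\}$, $C^\ominus:=\{u\mid\sigma_C(u)\le0\}$ and $C^\oplus:=-C^\ominus$. If $C$ is closed and convex, then its recession cone $\rec C:=\{u\mid u+C\subseteq C\}$ equals $(\barc C)^\ominus$.}

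\begin{fact}[{\cite[Theorem~2.5]{BDM}}]\label{f:BDM}
Let $X$ be finite-dimensional, let $A$ and $B$ be nonempty closed convex sets, and suppose that $T=P_BP_A$ has no fixed point. Put $R:=(\rec A)\cap(\rec B)$ and $K:=R\cap R^\oplus$. Then $R$ is not a linear subspace, and
\begin{equation}\label{e:incl}
\Omega(T)\subseteq K\cap\Sph .
\end{equation}
In particular, cosmic convergence holds if $K$ is a ray, which is automatic when $\dim X=2$.
\end{fact}

It was conjectured in \cite{BDM} that cosmic convergence holds for every fixed-point free nonexpansive mapping of a Euclidean space. Ryu \cite{Ryu} disproved this with a proximity operator on $\RR^2$. He also obtained an inclusion like \eqref{e:incl} for general $T$, and he conjectured that cosmic convergence ``usually holds'' \cite[Section~6]{Ryu}. Guti\'errez and Karlsson \cite{GK} studied the question by means of metric functionals. Ji, Dud\'\i k, Schapire and Telgarsky \cite{JDST} related the direction of gradient descent to that of the regularization path, and found a further divergent example. These works provide supersets of $\Omega(T)$, convergence criteria and individual counterexamples. As far as we know, neither the sharpness of \eqref{e:incl} nor the typical size of $\Omega(T)$ has been determined.

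\emph{Our goal is to show that \eqref{e:incl} is an equality for all pairs of sets outside a $\sigma$-porous family, and to extend this to more sets and to infinite dimensions.}

This is done in Theorem~\ref{t:main} and Corollary~\ref{c:two}. Sets are compared in the Hausdorff distance, so that perturbations leave the recession cones, and hence $K$, unchanged. Theorem~\ref{t:path} shows what else can occur: after an arbitrarily small perturbation, the iterates follow any prescribed slowly moving, relatively compact path in $K\cap\Sph$. If ``usually'' is understood in the sense of Baire category, then Ryu's conjecture is false for two projectors in every finite dimension above two. For the class of all nonexpansive mappings it is true, even in the borderline case $0\in\operatorname{bdry}D(T)$; see Theorem~\ref{t:nonexp}. Porosity has been used in metric fixed point theory by De Blasi and Myjak \cite{DM} and by Reich and Zaslavski \cite{RZ}. Our reference for convex analysis is \cite{BC}.

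\section{Results}

\subsection{Porosity and the Hausdorff distance}

We allow metrics to take the value $+\infty$, and $B(y;r)$ denotes a closed ball. A subset $E$ of a metric space is \emph{porous} if there are $\kappa>0$ and $r_0>0$ such that, for all $y\in E$ and $0<r\le r_0$, some $y'\in B(y;r)$ satisfies $B(y';\kappa r)\cap E=\varnothing$. A countable union of porous sets is \emph{$\sigma$-porous}. Such a set is meagre, so its complement in a complete space contains a dense $G_\delta$ set.

The nonempty closed convex subsets of $X$ form a complete space under the Hausdorff distance $d_H$. If $d_H(C,C')\le\delta<\infty$, then
\begin{equation}\label{e:supp}
\sigma_{C'}\le\sigma_C+\delta\|\cdot\|\qquad\text{and}\qquad\sigma_{C}\le\sigma_{C'}+\delta\|\cdot\|.
\end{equation}
It follows that $\barc C=\barc C'$, that $\rec C=\rec C'$, and that
\begin{equation}\label{e:cancel}
B(a;r)\subseteq C\ \text{ and }\ r\geq\delta\quad\Rightarrow\quad B(a;r-\delta)\subseteq C'.
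\end{equation}

\subsection{Compositions of finitely many projectors}

Fix $m\ge2$. Let $\MM$ be the complete space of all $m$-tuples $\bC=(C_1,\dots,C_m)$ of nonempty closed convex subsets of $X$, with $d_H(\bC,\bC'):=\max_id_H(C_i,C_i')$. To $\bC\in\MM$ we attach
\begin{equation}
\boxed{T:=P_{C_m}\cdots P_{C_1},\qquad R:=\bigcap_{i=1}^m\rec C_i,\qquad K:=R\cap R^\oplus .}
\end{equation}
The compositions belonging to $\bC'$ and $\bC''$ are denoted by $T'$ and $T''$. Note that $\barc C_i\subseteq R^\ominus$ for every $i$. Some preparation is needed for the main theorem.

\begin{lemma}\label{l:K}
$K=\{0\}$ if and only if $R$ is a linear subspace.
\end{lemma}
\begin{proof}
If $R$ is a subspace, then $K=R\cap R^\perp=\{0\}$. Now let $K=\{0\}$ and $u\in R^\oplus$. By Moreau's decomposition, $P_Ru=u-P_{R^\ominus}u\in R\cap R^\oplus$. Thus $P_Ru=0$, i.e., $u\in R^\ominus=-R^\oplus$. Hence $R^\oplus$ is a subspace, and so is $R=R^{\oplus\oplus}$.
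\end{proof}

The upper bound for $\Omega(T)$ is obtained by the argument of \cite{BDM}, together with a crude estimate for the individual projection steps.

\begin{proposition}\label{p:upper}
Let $\bC\in\MM$ satisfy $\Fix T=\varnothing$, and let $x\in X$.
\begin{enumerate}
\item Every weak cluster point of $(Q_n(x))$ lies in $K$. In particular, $\Omega(T)\subseteq K\cap\Sph$.
\item If $\dim X<\infty$, then $\Omega(T)$ is nonempty, compact and connected, and $R$ is not a linear subspace. If $\dim X=2$, then $K$ is a ray and cosmic convergence holds.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $x_n:=T^nx$. Then $\|x_n\|\to\infty$ by Fact~\ref{f:classical}(iii), and $(\|x_{n+1}-x_n\|)$ is nonincreasing.

(i): Put $y_{n,0}:=x_n$, $y_{n,i}:=P_{C_i}y_{n,i-1}$ and $u_{n,i}:=y_{n,i-1}-y_{n,i}$, so that $\scal{u_{n,i}}{y_{n,i}}=\sigma_{C_i}(u_{n,i})$. For any fixed $a_i\in C_i$,
\[
\|y_{n,i-1}\|^2-\|y_{n,i}\|^2=\|u_{n,i}\|^2+2\scal{u_{n,i}}{y_{n,i}}\ge\|u_{n,i}+a_i\|^2-\|a_i\|^2 .
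\]
The left sides add up to $\|x_n\|^2-\|x_{n+1}\|^2=O(\|x_n\|)$. Hence $\|y_{n,i}-x_n\|=O(\|x_n\|^{1/2})$. Suppose that $Q_n(x)\rightharpoonup q$ along a subsequence. The points $(1-\|x_n\|^{-1})a_i+\|x_n\|^{-1}y_{n,i}$ eventually lie in $C_i$ and converge weakly to $a_i+q$ along that subsequence. As $a_i\in C_i$ was arbitrary, $q\in R$. Moreover, $u_{n,i}\in\barc C_i\subseteq R^\ominus$, whence $x_n-x_0\in R^\oplus$ and $q\in R^\oplus$.

(ii): The sequence $(Q_n(x))$ lies in a compact set and its increments tend to $0$. By Ostrowski's theorem, its cluster set is therefore nonempty, compact and connected. Thus $K\ne\{0\}$, and Lemma~\ref{l:K} applies. If $R$ had an interior point $r$, then $tr\in a_i+R\subseteq C_i$ for all $i$ and all large $t$, and $tr$ would be a fixed point. So if $\dim X=2$, then $K$ lies in a line; since $K\cap(-K)=\{0\}$, it is a ray.
\end{proof}

We next introduce the \emph{difference vectors} of $\bC$. They go back to \cite{BBL}, and a description that does not presuppose fixed points was given in \cite{ABRW}. We derive the few properties that we need. In the product space $X^m$, let
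\[
Z:=\Big\{e\ \Big|\ \sum_ie_i=0\Big\},\qquad W:=\overline{P_Z(C_1\times\dots\times C_m)},\qquad Ue:=(e_m,e_1,\dots,e_{m-1}).
\]
We have $\scal{e-Ue}{e}=\frac12\|e-Ue\|^2$, and this form is coercive on $Z$. By Stampacchia's theorem on variational inequalities \cite[Theorem~5.6]{Brezis}, there is a unique $e\in W$ such that
\begin{equation}\label{e:VI}
g:=Ue-e\quad\text{satisfies}\quad(\forall y\in W)\quad\scal{g}{y-e}\le0.
\end{equation}
The components $g_1,\dots,g_m$ of $g$ are the difference vectors. For a pair $(A,B)$, \eqref{e:VI} says that $g_1=-g_2=P_{\overline{B-A}}(0)$.

\begin{lemma}\label{l:g}
Let $\bC\in\MM$.
\begin{enumerate}
\item Every $g_i$ is orthogonal to $R$.
\item For every $\delta>0$ there are points $c_1,\dots,c_m$ and $c_0:=c_m$ such that, for $i=1,\dots,m$,
\begin{equation}\label{e:cycle}
c_{i-1}-c_i=g_i,\qquad d_{C_i}(c_i)\le\delta,\qquad\sigma_{C_i}(g_i)\le\scal{g_i}{c_i}+\delta .
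\end{equation}
\item $g$ depends continuously on $\bC$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $g\in Z$, \eqref{e:VI} gives $\sum_i\sigma_{C_i}(g_i)=\sigma_W(g)=\scal ge<\infty$.

(i): It follows that $g_i\in\barc C_i\subseteq R^\ominus$ for all $i$. Now use $\sum_ig_i=0$.

(ii): Let $\theta>0$, choose $y\in C_1\times\dots\times C_m$ with $\|e-P_Zy\|\le\theta$, and put $c:=e+y-P_Zy$. All components of $y-P_Zy$ are equal, so $Uc-c=g$. Also $\|c-y\|\le\theta$. The nonnegative numbers $\sigma_{C_i}(g_i)-\scal{g_i}{y_i}$ add up to $\scal{g}{e-P_Zy}\le\theta\|g\|$. Hence $\sigma_{C_i}(g_i)\le\scal{g_i}{c_i}+2\theta\|g\|$, and it remains to take $\theta$ small.

(iii): Let $W',e',g'$ belong to $\bC'$, and suppose that $\rho:=\sqrt m\,d_H(\bC,\bC')$ is finite. Then $d_H(W,W')\le\rho$, and \eqref{e:VI} yields
\[
\tfrac12\|g-g'\|^2=\scal{g}{e'-e}+\scal{g'}{e-e'}\le\rho(\|g\|+\|g'\|)\le\rho(2\|g\|+\|g-g'\|).
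\]
Thus $g'\to g$ as $\rho\to0$.
\end{proof}

Put $I:=\{i\mid g_i\ne0\}$. We call $\bC$ \emph{separated} if $I\ne\varnothing$ and $R=\bigcap_{i\in I}\rec C_i$. This holds whenever no difference vector vanishes. \emph{A pair $(A,B)$ is separated precisely when $\inf\|A-B\|>0$.} Set
\begin{equation}
\boxed{\GG:=\{\bC\in\MM\mid \bC\text{ is separated and $R$ is not a linear subspace}\}.}
\end{equation}
A small perturbation preserves the recession cones and, by Lemma~\ref{l:g}(iii), can only enlarge $I$. Hence $\GG$ is open in $\MM$.

For $\bC\in\GG$, let $h_i:=g_i/\|g_i\|^2$ if $i\in I$, and $h_i:=0$ otherwise. Call $(s_1,\dots,s_m)$ \emph{admissible} if $s_i\in\barc C_i$ for $i\in I$ and $s_i=0$ for $i\notin I$. The convex cone $\sum_{i\in I}\barc C_i$ has polar $R$, so the bipolar theorem shows that
\begin{equation}\label{e:dense}
\Big\{-\sum_is_i\ \Big|\ (s_1,\dots,s_m)\text{ is admissible}\Big\}\quad\text{is dense in }R^\oplus .
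\end{equation}

The last lemma compares an orbit with a polygonal path whose sides are approximate normals to the sets. The distances from the vertices to the sets enter only through the sum of their \emph{squares}. This will allow us to follow an orbit for a very long time.

\begin{lemma}\label{l:shadow}
Let $\bC\in\MM$ and $w_0,\dots,w_n\in X$. For $1\le j\le n$ and $1\le i\le m$, let $z_{j,i}\in C_i$ and $v_{j,i}\in\barc C_i$. Put $w_{j,i}:=w_{j-1}-(v_{j,1}+\dots+v_{j,i})$ and
\[
E_j:=\sum_{i=1}^m\Big(\|z_{j,i}-w_{j,i}\|^2+2\big(\sigma_{C_i}(v_{j,i})-\scal{v_{j,i}}{z_{j,i}}\big)\Big),\qquad J_j:=\|w_j-w_{j,m}\|.
\]
Then
\begin{equation}
\|T^nw_0-w_n\|\le\Big(\sum_{j=1}^nE_j\Big)^{1/2}+\sum_{j=1}^nJ_j .
\end{equation}
\end{lemma}
\begin{proof}
Let $C$ be closed and convex, $z\in C$, $v\in\barc C$ and $x,w\in X$. Put $y:=P_Cx$ and $u:=x-y-v$. Since $\scal{x-y}{y-z}\ge0$, we have $\scal{u}{y-z}\ge\scal vz-\sigma_C(v)$. Furthermore,
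\[
\|x-w-v\|^2=\|y-w\|^2+2\scal u{y-z}+\|u+z-w\|^2-\|z-w\|^2 .
\]
Therefore
\begin{equation}\label{e:onestep}
\|P_Cx-w\|^2\le\|x-(w+v)\|^2+\|z-w\|^2+2\big(\sigma_C(v)-\scal vz\big).
\end{equation}
Applying \eqref{e:onestep} successively to $C_1,\dots,C_m$ gives $\|Tx-w_{j,m}\|^2\le\|x-w_{j-1}\|^2+E_j$. So $\Delta_j:=\|T^jw_0-w_j\|$ satisfies $\Delta_j\le(\Delta_{j-1}^2+E_j)^{1/2}+J_j$. The claim follows by induction, because $((a+b)^2+E)^{1/2}\le(a^2+E)^{1/2}+b$ for $a,b,E\ge0$.
\end{proof}

Here is our main result. The idea of its proof is that adjoining one distant point to each set steers the orbit in a chosen direction, and that this effect survives further perturbations of proportional size.

\begin{theorem}[\textbf{typically, all of $K$ is attained}]\label{t:main}
There is a $\sigma$-porous subset $\EE$ of $\MM$ such that every $\bC\in\GG\smallsetminus\EE$ has the following properties.
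\begin{enumerate}
\item $\Fix T=\varnothing$ and $\Omega(T)=K\cap\Sph$.
\item For all $x\in X$, $q\in K\cap\Sph$ and $\varepsilon>0$, the set of integers $\{n\mid\|Q_n(x)-q\|<\varepsilon\}$ has upper density $1$.
\item Cosmic convergence fails unless $K$ is a ray. If $\dim X<\infty$, it holds if and only if $K$ is a ray.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a countable dense subset $\Sph_0$ of $\Sph$. For $a\in\Sph_0$ and integers $k\ge4$ and $\Lambda\ge1$, let $\EE(a,k,\Lambda)$ consist of all $\bC\in\GG$ that satisfy the following two conditions.
\begin{itemize}
\item[(a)] There are $q\in K\cap\Sph$ and an admissible $(s_1,\dots,s_m)$ such that
\[
\|q-a\|\le\frac1k,\qquad\Big\|q+\sum_is_i\Big\|\le\frac1{k^2},\qquad\max_i\{\|s_i\|,\|g_i\|,\|h_i\|\}\le\Lambda .
\]
\item[(b)] There is \emph{no} $n\ge1$ such that
\begin{equation}\label{e:visit}
\|T^j0\|\ge k\quad\text{and}\quad\|Q_j(0)-a\|\le 5/k\quad\text{for all integers }j\in[n/k,n].
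\end{equation}
\end{itemize}
Let $\EE$ be the union of these countably many sets.

\emph{Step 1: tuples outside $\EE$.}
Let $\bC\in\GG\smallsetminus\EE$. By Lemma~\ref{l:K}, $K\cap\Sph\ne\varnothing$. Take any $q\in K\cap\Sph$ and $k\ge4$. By \eqref{e:dense}, (a) holds with this $q$ for suitable $a$ and $\Lambda$. Hence (b) fails, and there is $n_k$ such that $\|T^j0\|\ge k$ and $\|Q_j(0)-q\|\le6/k$ for $n_k/k\le j\le n_k$. In particular, the orbit of $0$ is unbounded, so $\Fix T=\varnothing$; moreover $n_k\to\infty$. This proves (ii). Together with Proposition~\ref{p:upper} it gives (i), and (iii) follows.

It remains to prove that $\EE(a,k,\Lambda)$ is porous. Let $\bC$ belong to this set, with $q$ and $s_i$ as in (a). Put
\[
\alpha:=\frac1{84\,m\Lambda^4k^4},\qquad\text{let }0<\tau\le\alpha,\qquad\text{and put }\delta:=\alpha\tau .
\]
We shall find $\bC'\in\MM$ such that
\begin{equation}\label{e:hole}
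d_H(\bC,\bC')\le2\Lambda^2\tau\qquad\text{and}\qquad B(\bC';\alpha\tau)\cap\EE(a,k,\Lambda)=\varnothing .
\end{equation}
This suffices, since $\alpha$ depends only on $m$, $k$ and $\Lambda$.

\emph{Step 2: the perturbation.}
Fix points $c_i$ satisfying \eqref{e:cycle}. For an integer $n$ to be chosen shortly, put $t:=\sqrt{\tau/n}$ and
\[
b_i:=c_i+ntq-\tau\scal{s_i}qh_i,\qquad C_i':=\cconv(C_i\cup\{c_i,b_i\}),\qquad v_i:=g_i+ts_i .
\]
Since $q\in\rec C_i$, we have $d_{C_i}(b_i)\le\delta+\Lambda^2\tau\le2\Lambda^2\tau$. As $d_{C_i}$ is convex, the first part of \eqref{e:hole} holds for every $n$.

Recall that $\scal{g_i}q=0$, that $nt^2=\tau$, and that $\scal{g_i}{h_i}=1$ unless $g_i=s_i=0$. Hence
\begin{align*}
\scal{v_i}{b_i-c_i}&=-t\tau\scal{s_i}q\scal{s_i}{h_i},\\
\sigma_{C_i}(v_i)-\scal{v_i}{c_i}&\le\delta+t\big(\sigma_{C_i}(s_i)-\scal{s_i}{c_i}\big).
\end{align*}
As $n\to\infty$, we have $t\to0$ and $nt\to\infty$. We may therefore fix $n$ so large that
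\begin{equation}\label{e:ramp}
\sigma_{C_i'}(v_i)-\scal{v_i}z\le2\delta\qquad\text{for all $i$ and all $z$ in the segment }[c_i,b_i],
\end{equation}
and also $t(1+m\Lambda)\le\tau$ and $nt\ge\max\{2k^2,\,4k^2\|c_0\|\}$. In particular, $\|v_i\|\le2\Lambda$.

\emph{Step 3: the orbits of all nearby tuples.}
Let $d_H(\bC'',\bC')\le\delta$. We apply Lemma~\ref{l:shadow} to $\bC''$ with
\[
w_j:=c_0+jtq,\qquad v_{j,i}:=v_i,\qquad z_{j,i}:=P_{C_i''}\big(c_i+\tfrac jn(b_i-c_i)\big)\qquad(j\le n).
\]
Then $w_{j,i}=c_i+(j-1)tq-t(s_1+\dots+s_i)$, so $J_j\le t/k^2$. The projection defining $z_{j,i}$ moves its argument by at most $\delta$. Together with \eqref{e:supp} and \eqref{e:ramp}, this gives
\begin{align*}
\|z_{j,i}-w_{j,i}\|&\le\delta+\Lambda^2\tau+t(1+m\Lambda)\le3\Lambda^2\tau,\\
\sigma_{C_i''}(v_i)-\scal{v_i}{z_{j,i}}&\le2\delta+2\delta\|v_i\|\le6\Lambda\delta .
\end{align*}
Consequently,
\[
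E_j\le m(9\Lambda^4\tau^2+12\Lambda\alpha\tau)\le21\,m\Lambda^4\alpha\tau=\frac{\tau}{4k^4}.
\]
Since $n\tau=(nt)^2$, Lemma~\ref{l:shadow} and nonexpansiveness yield, for all $j\le n$,
\[
\|(T'')^j0-jtq\|\le2\|c_0\|+\frac{nt}{2k^2}+\frac{nt}{k^2}\le\frac{2nt}{k^2}.
\]
If $j\ge n/k$, then the right side is at most $2jt/k$, and $jt\ge2k$. So $\|(T'')^j0\|\ge jt/2\ge k$. Because $\|y/\|y\|-q\|\le2\|y-q\|$ for $y\ne0$, the direction of $(T'')^j0$ is within $4/k$ of $q$, and hence within $5/k$ of $a$. Thus $T''$ satisfies \eqref{e:visit}, so $\bC''\notin\EE(a,k,\Lambda)$. This proves \eqref{e:hole}.
\end{proof}

The exceptional tuples are few, but every neighbourhood in $\GG$ contains a rich supply of tuples with prescribed behaviour.

\begin{theorem}[\textbf{prescribed directions}]\label{t:path}
Let $\bC\in\GG$, $\varepsilon>0$ and $0<\beta<\frac12$. Let $(q_n)_{n\ge1}$ be a relatively compact sequence in $K\cap\Sph$ with
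\[
\ell:=\limsup_{n\to\infty}n\|q_{n+1}-q_n\|<\beta(1-\beta).
\]
Then there is $\bC'\in\MM$ such that $d_H(\bC,\bC')\le\varepsilon$, $\Fix T'=\varnothing$, and
\begin{equation}\label{e:path}
(\forall x\in X)\qquad\limsup_{n\to\infty}\Big\|\frac{(T')^nx}{n^\beta}-q_n\Big\|\le\frac{\ell}{\beta(1-\beta)} .
\end{equation}
Consequently, every nonempty compact connected subset of $K\cap\Sph$ equals $\Omega(T')$ for tuples $\bC'$ arbitrarily close to $\bC$.
\end{theorem}
\begin{proof}
\emph{Step 1: the model path.}
Put $\gamma_n:=\beta n^{\beta-1}$ and $\omega_j:=\gamma_j-\gamma_{j+1}$, so that $0<\omega_j=O(j^{\beta-2})$. Define
\[
d_n:=\sum_{j\ge n}\omega_jq_j\in K,\qquad\xi_n:=d_1+\dots+d_n\in K .
\]
Then $\|d_n\|\le\gamma_n$ and $\|\xi_n\|\le n^\beta$. Summation by parts gives $d_n-\gamma_nq_n=\sum_{j>n}\gamma_j(q_j-q_{j-1})$, which has norm at most $(\ell\beta/(1-\beta)+o(1))n^{\beta-1}$. The difference between $\xi_n-n^\beta q_n$ and its predecessor is
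\[
(d_n-\gamma_nq_n)+\big(\gamma_n-n^\beta+(n-1)^\beta\big)q_n-(n-1)^\beta(q_n-q_{n-1}),
\]
which has norm at most $(\ell/(1-\beta)+o(1))n^{\beta-1}$. Summing, we obtain
\begin{equation}\label{e:model}
\limsup_{n\to\infty}\|n^{-\beta}\xi_n-q_n\|\le\frac\ell{\beta(1-\beta)}<1 .
\end{equation}

\emph{Step 2: the normals.}
Let $G_j$ be the set of vectors $-\sum_is_i$, where $(s_1,\dots,s_m)$ is admissible, $\|s_i\|\le\ln j$ and $\sigma_{C_i}(s_i)\le\ln j$. These sets contain $0$ and increase with $j$. By \eqref{e:dense} and Dini's theorem, $d_{G_j}\to0$ uniformly on compact subsets of $R^\oplus$. So there are admissible tuples $(s_{j,1},\dots,s_{j,m})$ with
\[
\|s_{j,i}\|\le\ln j,\qquad\sigma_{C_i}(s_{j,i})\le\ln j,\qquad q_j+\sum_is_{j,i}\to0 .
\]
Put
\[
p_{n,i}:=\sum_{j\ge n}\omega_js_{j,i},\qquad\eta_{n,i}:=\sum_{j\ge n}\omega_j\scal{s_{j,i}}{\xi_n-\xi_j},\qquad\pi_n:=\sum_{j\ge n}\omega_j\ln j .
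\]
Then $\|p_{n,i}\|\le\pi_n$ and $\sigma_{C_i}(p_{n,i})\le\pi_n$, and
\begin{equation}\label{e:orders}
\pi_n=O(n^{\beta-1}\ln n),\qquad\eta_{n,i}=O(n^{2\beta-1}\ln n),\qquad\Big\|d_n+\sum_ip_{n,i}\Big\|=o(n^{\beta-1}).
\end{equation}
Because $s_{j,i}\in R^\ominus$ and all $d_n$ lie in $R$, the number $\scal{s_{j,i}}{\xi_k-\xi_j}$ is nonnegative for $j\ge k$ and nonpositive for $j\le k$. Hence $\eta_{k,i}=\sum_{j\ge1}\omega_j\max\{0,\scal{s_{j,i}}{\xi_k-\xi_j}\}\ge0$. It follows that, for all $k$ and $n$,
\begin{equation}\label{e:convex}
\eta_{k,i}\ge\sum_{j\ge n}\omega_j\scal{s_{j,i}}{\xi_k-\xi_j}=\eta_{n,i}+\scal{p_{n,i}}{\xi_k-\xi_n}.
\end{equation}

\emph{Step 3: the sets.}
Choose $\delta>0$ with $\delta(1+2\max_i\|h_i\|)\le\varepsilon$, points $c_i$ as in \eqref{e:cycle}, and $N$ such that $\eta_{n,i}\le\delta$ for all $n\ge N$ and all $i$. For $n\ge N$, put
\[
z_{n,i}:=c_i+\xi_n-\eta_{n,i}h_i,\qquad v_{n,i}:=g_i+p_{n,i},
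\]
and define
\[
C_i':=\cconv\big((C_i-2\delta h_i)\cup\{z_{n,i}\mid n\ge N\}\big).
\]
Since $\xi_n\in\rec C_i$, we have $d_{C_i}(z_{n,i})\le\delta+\delta\|h_i\|$. Hence $d_H(\bC,\bC')\le\varepsilon$.

Let $i\in I$. By Lemma~\ref{l:g}(i) and \eqref{e:cycle}, every $y\in C_i$ satisfies
\[
\scal{v_{n,i}}{y-2\delta h_i-z_{n,i}}\le-\delta+\eta_{n,i}+\pi_n\big(1+2\delta\|h_i\|+\|z_{n,i}\|\big).
\]
The right side is negative for large $n$, by \eqref{e:orders} and because $\beta<\frac12$. For $k\ge N$, \eqref{e:convex} gives
\begin{align*}
\scal{v_{n,i}}{z_{k,i}-z_{n,i}}&=\big(\eta_{n,i}-\eta_{k,i}+\scal{p_{n,i}}{\xi_k-\xi_n}\big)+(\eta_{n,i}-\eta_{k,i})\scal{p_{n,i}}{h_i}\\
&\le\delta\|h_i\|\pi_n .
\end{align*}
So there is $n_0\ge N$ such that $\sigma_{C_i'}(v_{n,i})-\scal{v_{n,i}}{z_{n,i}}\le\delta\|h_i\|\pi_n$ for $n\ge n_0$. This also holds for $i\notin I$, where $v_{n,i}=0$.

\emph{Step 4: the orbit.}
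Apply Lemma~\ref{l:shadow} to $\bC'$, starting at the index $n_0$, with $w_n:=c_0+\xi_n$. Here $w_{n,i}=c_i+\xi_{n-1}-(p_{n,1}+\dots+p_{n,i})$, so $\|z_{n,i}-w_{n,i}\|\le\gamma_n+\eta_{n,i}\|h_i\|+m\pi_n$. By \eqref{e:orders},
\[
E_n=O\big(n^{4\beta-2}\ln^2n+n^{\beta-1}\ln n\big)=o(n^{2\beta-1}),\qquad J_n=o(n^{\beta-1}).
\]
Therefore $\|(T')^{n-n_0}w_{n_0}-w_n\|=o(n^\beta)$. By nonexpansiveness, $\|(T')^nx-\xi_n\|=o(n^\beta)$ for every $x$. Now \eqref{e:model} yields \eqref{e:path}. In particular the orbits are unbounded, so $\Fix T'=\varnothing$.

Finally, let $\Gamma\subseteq K\cap\Sph$ be nonempty, compact and connected. For $l=1,2,\dots$, join the points of a finite $1/l$-net of $\Gamma$ by a finite chain in $\Gamma$ with steps at most $1/l$, starting where the previous chain ended. This produces a sequence $(a_k)_{k\ge0}$ in $\Gamma$ with cluster set $\Gamma$ and $a_{k+1}-a_k\to0$. Its piecewise affine interpolant $a(\cdot)$ takes values in $K$, and $\|a(\cdot)\|\ge1/\sqrt2$ because $\scal{a_k}{a_{k+1}}\ge0$. The sequence $q_n:=a(\ln n)/\|a(\ln n)\|$ is relatively compact, has cluster set $\Gamma$, and satisfies $\ell=0$. Hence \eqref{e:path} gives $\Omega(T')=\Gamma$.
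\end{proof}

\subsection{Two projectors}

We now take $m=2$ and write $\bC=(A,B)$. In the setting of Fact~\ref{f:BDM}, no separation hypothesis is needed.

\begin{corollary}\label{c:two}
Let $X$ be finite-dimensional.
\begin{enumerate}
\item \textup{\textbf{(typical trichotomy)}} Every pair outside a $\sigma$-porous subset of $\MM$ falls under exactly one of these cases:
\begin{enumerate}
\item $A\cap B\ne\varnothing$.
\item $A\cap B=\varnothing$, $R$ is a linear subspace, and $\Fix T\ne\varnothing$.
\item $A\cap B=\varnothing$, $R$ is not a linear subspace, $\Fix T=\varnothing$, and $\Omega(T)=K\cap\Sph$. Cosmic convergence then holds if and only if $K$ is a ray.
\end{enumerate}
\item Let $(A,B)$ be any pair with $\Fix T=\varnothing$, and let $\varepsilon>0$. As $(A',B')$ ranges over the pairs within distance $\varepsilon$ of $(A,B)$ for which $\Fix T'=\varnothing$, the sets $\Omega(T')$ are precisely the nonempty compact connected subsets of $K\cap\Sph$.
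\end{enumerate}
\end{corollary}
\begin{proof}
(i): The disjoint pairs with $\inf\|A-B\|=0$ form a porous set. Indeed, given such a pair and $r>0$, choose $a\in A$ with $d_B(a)\le r$. The closed $2r$-neighbourhoods $A'$ and $B'$ of $A$ and $B$ both contain the closed ball of radius $r$ about $a$. By \eqref{e:cancel}, every pair within distance $r$ of $(A',B')$ has $a$ as a common point.

All other disjoint pairs are separated. If $R$ is a subspace, then $\Fix T\ne\varnothing$ by Proposition~\ref{p:upper}(ii). Otherwise the pair lies in $\GG$, and Theorem~\ref{t:main} applies.

(ii): All these pairs have the same cones $R$ and $K$. By Proposition~\ref{p:upper}, each $\Omega(T')$ is of the stated form, and $R$ is not a subspace. Since $A\cap B=\varnothing$, there is $u\in\Sph$ with $\sup\scal Au\le\inf\scal Bu$. Then $(A,B+\frac\varepsilon2u)\in\GG$, and Theorem~\ref{t:path} gives the converse.
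\end{proof}

\begin{example}[\textbf{dimension two is optimal}]
In $X=\RR^3$, let
\[
A:=\{\xi\mid\xi_3\le0\},\qquad B:=\{\xi\mid\xi_1\ge0,\ \xi_2\ge0,\ \xi_3\ge1\}.
\]
Then $(A,B)\in\GG$ and $K=R=\RR_+^2\times\{0\}$. For all pairs near $(A,B)$ outside a $\sigma$-porous set, the directions of the alternating projections accumulate on a whole quarter circle. The same holds in every Euclidean space containing $\RR^3$.
\end{example}

\begin{example}[\textbf{separation matters for three sets}]
In $X=\RR^2$, let $C_1:=\{\xi\mid\xi_2\le0\}$, $C_2:=\{\xi\mid\xi_2\ge1\}$ and $C_3:=\{\xi\mid\xi_1\ge0\}$. These sets have no common point, and $R=\RR_+\times\{0\}$ is not a subspace. But $I=\{1,2\}$, so the triple is not separated. Every nearby triple consists of translates of these half-planes, and its composition has a fixed point.
\end{example}

The exponent $\frac12$ and the order $1/n$ in Theorem~\ref{t:path} are the true limits for two projectors. This follows from the usual descent argument for projected gradient steps; compare \cite[Lemma~2.3]{BT}.

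\begin{proposition}
Suppose that $T=P_BP_A$ has no fixed point, and let $x\in X$. Then
\[
\|T^nx\|=o(\sqrt n)\qquad\text{and}\qquad\limsup_{n\to\infty}n\|Q_{n+1}(x)-Q_n(x)\|\le\sqrt2 .
\]
\end{proposition}
\begin{proof}
Put $x_k:=T^kx$ and $\rho_k:=d_A^2(x_k)$, and let $b\in B$. The projection inequality for $B$, followed by \eqref{e:onestep} with $C=A$ and $v=0$, gives
\begin{equation}\label{e:descent}
\|x_{k+1}-b\|^2+\rho_{k+1}\le\|P_Ax_k-b\|^2\le\|x_k-b\|^2+d_A^2(b).
\end{equation}
Hence $\|x_n-b\|^2\le\|x-b\|^2+n(d_A^2(b)-\inf_Bd_A^2)$ for every $b\in B$, which proves the first claim. For $1\le k\le n$, the choice $b=x_k$ gives $\rho_k-\rho_{k+1}\ge\|x_{k+1}-x_k\|^2\ge\|x_{n+1}-x_n\|^2$. Summing \eqref{e:descent} over $0\le k\le n$ with $b=x_{n+1}$, we obtain
\[
\|x-x_{n+1}\|^2\ge\sum_{k=1}^n(\rho_k-\rho_{n+1})\ge\frac{n^2}2\|x_{n+1}-x_n\|^2 .
\]
The second claim follows because $\|x_{n+1}-x_n\|^2\ge\|x_n\|\|x_{n+1}\|\|Q_{n+1}(x)-Q_n(x)\|^2$, while $\|x_n\|\to\infty$ and $\|x_{n+1}\|/\|x_n\|\to1$.
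\end{proof}

\subsection{General nonexpansive mappings}

We return to an arbitrary nonexpansive $T$. The next lemma is a variant of \cite[Theorem~5.1]{Ryu}. Its proof is the standard metric functional argument; see \cite{GK}.

\begin{lemma}\label{l:record}
Suppose that $\Fix T=\varnothing$, and put $x_n:=T^n0$. There are indices $n_j$ with $\|x_{n_j+1}\|\ge\|x_{n_j}\|\to\infty$. If $Q_{n_j}(0)\to q$ for such indices, then $\scal{Ty-y}q\ge0$ for all $y\in X$.
\end{lemma}
\begin{proof}
The orbit is unbounded and has bounded steps. So we may let $n_j+1$ run through the indices at which the norm reaches a new maximum. If $Q_{n_j}(0)\to q$, then also $Q_{n_j+1}(0)\to q$. Passing to the limit in
\[
\|Ty-x_{n_j+1}\|-\|x_{n_j+1}\|\le\|y-x_{n_j}\|-\|x_{n_j}\|
\]
gives $-\scal{Ty}q\le-\scal yq$.
\end{proof}

Consider the space
\begin{equation}
\boxed{\NN:=\{T\colon X\to X\mid T\text{ is nonexpansive and }0\in\operatorname{bdry}D(T)\}}
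\end{equation}
with the metric $\|T-T'\|_\infty:=\sup_x\|Tx-T'x\|$. Since $d_H(D(T),D(T'))\le\|T-T'\|_\infty$, \eqref{e:cancel} shows that $\NN$ is closed under uniform limits, and hence complete.

This is the natural space for the problem. Indeed, let $\Fix T=\varnothing$ and $0\in D(T)$, which is the case left open by Pazy's theorem. If $\dim X<\infty$, then $T\in\NN$ by Lemma~\ref{l:record} and the compactness of $\Sph$. In any dimension, the same lemma shows that $T\in\NN$ is necessary for cosmic convergence.

\begin{theorem}[\textbf{typical cosmic convergence}]\label{t:nonexp}
For every $T$ outside a $\sigma$-porous subset of $\NN$ and every $x\in X$, we have $\|T^nx\|\to\infty$, and $(Q_n(x))$ converges in norm.
\end{theorem}
\begin{proof}
For an integer $k\ge2$, let $\NN_k$ consist of those $T\in\NN$ that have no fixed point in $B(0;k)$ and satisfy, for some $q_k\in\Sph$,
\begin{equation}\label{e:cone}
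\sup_n\Big(\big(1-\tfrac1k\big)\|T^n0\|-\scal{q_k}{T^n0}\Big)<\infty .
\end{equation}

\emph{Step 1: mappings in $\bigcap_k\NN_k$.}
Such a $T$ has no fixed point, so the orbit $x_n:=T^n0$ is unbounded. By \eqref{e:cone}, $\|Q_n(0)-q_k\|\le2/\sqrt k$ whenever $\|x_n\|$ exceeds a constant depending on $k$. Hence $(q_k)$ is a Cauchy sequence, with limit $q$ say, and $Q_n(0)\to q$ along every subsequence on which $\|x_n\|\to\infty$. In particular, $(\scal{x_n}q)$ is unbounded above. By Lemma~\ref{l:record}, it is also nondecreasing. So $\|x_n\|\to\infty$ and $Q_n(0)\to q$, and the same holds for every other orbit.

It remains to show that $\NN\smallsetminus\NN_k$ is porous. Let $T\in\NN$ and $\varepsilon>0$, and put $\delta:=\varepsilon/(3k)$. We construct $T'\in\NN$ such that $\|T-T'\|_\infty\le3\varepsilon$ and $B(T';\delta)\subseteq\NN_k$.

\emph{Step 2: the perturbation.}
Choose $w\notin D(T)$ with $\|w\|\le\varepsilon$. Put $p:=P_{D(T)}w$, $q:=(p-w)/\|p-w\|$ and $T_1:=T-p$. Then $\|p\|\le\varepsilon$, $0\in D(T_1)$, and $\scal{T_1x-x}q\ge0$ for all $x$. Define
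\[
Fx:=x+\varepsilon q-P_{B(0;\varepsilon)}(x-kq),\qquad T':=T_1F .
\]
The mapping $F$ is firmly nonexpansive, fixes $f:=(k+\varepsilon)q$, and moves points by at most $2\varepsilon$. So $T'$ is nonexpansive and $\|T-T'\|_\infty\le3\varepsilon$. Moreover,
\begin{equation}\label{e:push}
\scal{T'x-x}q\ge\scal{Fx-x}q\ge\begin{cases}0&\text{for all }x,\\ \varepsilon&\text{if }\|x\|\le k.\end{cases}
\end{equation}
Thus $0$ is not an interior point of $D(T')$.

Let $y\in X$. From $\scal{x-Fx}{Fx-f}\ge0$ we get $\|Fx-y\|^2\le\|x-y\|^2+\|f-y\|^2$, exactly as in \eqref{e:onestep}. By induction,
\[
\|(T')^ny-y\|\le\sqrt n\,\|f-y\|+n\|T_1y-y\| .
\]
Since $\inf_y\|T_1y-y\|=0$, Fact~\ref{f:classical}(i) gives $0\in D(T')$. Hence $T'\in\NN$.

\emph{Step 3: the orbits of all nearby mappings.}
Let $T''\in\NN$ satisfy $\|T''-T'\|_\infty\le\delta$. By \eqref{e:push}, $T''$ has no fixed point in $B(0;k)$. Fix $y$ with $\|T_1y-y\|\le\delta$, and put
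\[
V(x):=\big(1-\tfrac1k\big)\|x-y\|-\scal q{x-y}.
\]
The function $V$ is $2$-Lipschitz, and $V(T_1x)\le V(x)+\delta$. Therefore
\begin{equation}\label{e:V}
V(T''x)\le V(Fx)+\varepsilon/k\le V(x)+5\varepsilon .
\end{equation}
Write $u:=(x-y)/\|x-y\|$. Uniformly as $\|x\|\to\infty$, we have $Fx-x=\varepsilon(q-u)+o(1)$, and hence
\[
V(Fx)-V(x)=\varepsilon\big\langle(1-\tfrac1k)u-q,\ q-u\big\rangle+o(1)=-\varepsilon\big(2-\tfrac1k\big)\big(1-\scal qu\big)+o(1).
\]
If $V(x)$ is large and positive, then $\|x\|$ is large and $1-\scal qu\ge1/k$. As $2-\frac1k\ge\frac32$, there is $M>0$ such that $V(x)\ge M$ implies $V(Fx)\le V(x)-\varepsilon/k$. Together with \eqref{e:V}, this shows that $V(T''x)\le\max\{V(x),M+5\varepsilon\}$ for all $x$. So $V$ is bounded above on every orbit of $T''$, and $T''$ satisfies \eqref{e:cone} with $q_k=q$.
\end{proof}

\subsection{Conclusion}

For a typical pair of convex sets without a best approximation pair, the cone found in \cite{BDM} is exactly the set of directions in which the alternating projections escape. No smaller set, and no weaker criterion for cosmic convergence, can be formulated in terms of the two recession cones alone. A typical member of $\NN$, on the other hand, escapes in a single direction.

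Two questions are left open. We have not described the typical behaviour of three or more sets that are not separated. In infinite dimensions, Theorem~\ref{t:main} identifies the norm cluster points, but we do not know which weak cluster points of norm less than one typically occur.

\end{document}
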